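# Inapproximability of the Uni-Mode Bandwidth for Gaussian Mean Shift in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed mean shift starts from a bandwidth above which the kernel density estimate has a single mode. Yuan and Li [16] bounded the least such bandwidth, $\eta_{crit}$, by the diameter of the data. We determine how far this rule can be improved in polynomial time, for the Gaussian kernel with $N$ equally weighted samples and with the dimension part of the input. The diameter overestimates $\eta_{crit}$ by a factor of at most $\sqrt{2\pi}N$. We prove that, for every fixed $\varepsilon>0$, approximating $\eta_{crit}$ within $N^{1-\varepsilon}$ is NP-hard. Under the exponential time hypothesis, even a factor $N/(\log N)^c$ cannot be achieved in polynomial time, for an absolute constant $c$. As in the usual definition of $\eta_{crit}$, every local maximum counts as a mode, however low.

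## 1. Introduction

Mean shift climbs a kernel density estimate to a local mode [4]. To look for the global mode, annealed mean shift [14] begins with a heavily smoothed estimate and lowers the bandwidth in stages. Yuan and Li [16] used a half-quadratic analysis to make the starting bandwidth explicit. For the Gaussian kernel, their Proposition 3.3 says that the estimate is uni-modal at every bandwidth larger than the data diameter $D$. This bounds the *critical bandwidth* $\eta_{crit}$, which Silverman [15] introduced for testing multi-modality (see also [7]). The diameter ignores almost everything about the data, so one may hope that a more careful computation gives a much better bound.

The geometry of the problem has been studied for a long time. On the line, Gaussian smoothing never creates modes [15]. In higher dimension it can [10], and a mixture can have *ghost modes* that belong to none of its components [3, 6]. Loog, Duistermaat and Florack [11] gave a sharp estimate, in terms of the radius of the support, of the scale beyond which only one critical point remains. Work on complexity has concentrated on the global mode at a fixed bandwidth. Quasi-polynomial approximation algorithms are known [9, 12], and the problem is NP-hard for the box kernel [12]. We know of no published inapproximability result for $\eta_{crit}$.

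In this paper we show that, for the Gaussian kernel in unrestricted dimension, the diameter rule is essentially the best efficient rule in the worst case. It is always within $O(N)$ of $\eta_{crit}$. Yet it is NP-hard to decide whether

$$\eta_{crit}\ge D/N^{\varepsilon}\qquad\text{or}\qquad \eta_{crit}\le D/N^{1-\varepsilon}.$$

These are almost the two ends of the range that $\eta_{crit}$ can occupy.

Hardness at one bandwidth would not give such a gap. For an unsatisfiable formula we must exclude every second mode at every bandwidth down to nearly $D/N$, where the kernel almost resolves individual samples. We do so by placing the samples on curves that converge to one point and proving a single flux inequality valid at all these bandwidths.

Section 2 fixes the notation. Section 3 states the main theorem, and Section 4 proves it. Section 5 derives the consequences for bandwidth selection, and Section 6 concludes.

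## 2. Background of the Uni-Mode Bandwidth

A data set is a list of $N\ge2$ points $Y\in\mathbb R^d$, with repetitions allowed and with diameter $D>0$. We take the bandwidth matrix $\eta^2\mathbf I$ and write $\beta=\eta^{-2}$. Up to normalization, the density estimate is

$$f_\eta(X)=\sum_Y K(X,Y),\qquad K(X,Y)=e^{-\beta|X-Y|^2/2}.$$

**Definition** A *mode* is a local maximizer of $f_\eta$, and $f_\eta$ is *uni-modal* if it has exactly one. As in [16],

$$\eta_{crit}=\inf\{\eta_0>0:\ f_\eta\text{ is uni-modal for all }\eta>\eta_0\}.$$

At a point $X$, the normalized dual variables of [16] give the sample $Y$ probability $K(X,Y)/f_\eta(X)$. We write $\Pr$, $\mathbb E$ and $\|\cdot\|_2$ for probability, expectation and $L^2$ norm under this law. Differentiation gives

$$\nabla\log f_\eta=\beta(\mathbb EY-X),\qquad \nabla^2\log f_\eta=\beta^2\operatorname{Cov}Y-\beta\mathbf I. \tag{1}$$

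Hence at a mode

$$\mathbb EY=X,\qquad \operatorname{Cov}Y\preceq\eta^2\mathbf I,\qquad \mathbb E|Y-X|^2\le d\eta^2,\qquad f_\eta(X)\ge e^{-d/2}. \tag{2}$$

The last bound holds because some sample lies within $\sqrt d\,\eta$ of $X$.

## 3. Limits of Uni-Mode Bandwidth Selection

### 3.1. Basic Descriptions

We first measure the accuracy of the diameter rule. The upper bound below is the standard large-scale estimate, compare [11].

**Proposition 3.1** *Every data set satisfies $D/(\sqrt{2\pi}N)\le\eta_{crit}\le D/2$.*

*Proof.* The variance of $Y$ in any direction is at most $D^2/4$. By (1), $\log f_\eta$ is therefore strictly concave for $\eta>D/2$.

Now suppose $f_\eta$ is uni-modal. The bounded open set $\{f_\eta>1\}$ contains all the samples, and each of its components contains a mode. So it is connected. Project it onto the line through two samples at distance $D$, and let $t_Y$ be the projection of $Y$. The image contains an interval of length $D$, on which $\sum_Ye^{-\beta(t-t_Y)^2/2}>1$. Integration gives $D\le\sqrt{2\pi}N\eta$. ∎

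Below, a *formula of size $n$* is a 3-CNF formula with at most $n$ variables and at most $n$ clauses, each clause on three distinct variables.

**Theorem 3.1** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Given a formula of size $n\ge C$ and an integer $1\le M\le2^n$, the algorithm runs in time polynomial in $n$ and $M$. It outputs a rational data set with*

$$M\le N\le Mn^C,\qquad d\le n^C,\qquad 1\le D\le n^C,$$

*such that:*

*(a) if the formula is satisfiable, $f_1$ has at least two modes, so $\eta_{crit}\ge1$;*

*(b) if the formula is unsatisfiable, $f_\eta$ is uni-modal for every $\eta\ge1/M$, so $\eta_{crit}\le1/M$.*

### 3.2. Relation to Ghost Modes

The data lie on a bundle of slightly bent curves that converge to a heavy point at the origin. The sample density along each curve increases toward the origin, which removes modes near individual curves. The bending can reverse this drift only between the curves, at a ghost location. We arrange that it does so only where a certain exponential sum is negative, and that sum encodes the formula.

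Several ingredients have precedents. Ghost modes among nearly orthogonal points are studied in [3, 6]. Encoding NP-hard problems in the local behavior of polynomials goes back to [13], see also [1]. Hiding structure by matching low-order moments is familiar from [5].

## 4. A Data Set with a Hidden Mode

Throughout this section $n$ is sufficiently large and all implied constants are absolute.

### 4.1. Encoding the Formula

For a list of pairs $(p_i,\theta_i)\in\mathbb Q^n\times\mathbb Q$, define

$$Z(x)=\operatorname*{avg}_i e^{\langle x,p_i\rangle},\qquad S(x)=\operatorname*{avg}_i\theta_ie^{\langle x,p_i\rangle},\qquad F(x)=\log Z(x)-\tfrac12|x|^2 .$$

Repeating the whole list does not change these functions. Put $\gamma=n^{-86}$.

**Proposition 4.1** *From a formula of size $n$ one can compute in polynomial time a list of length at most $2n^{37}$, with $|p_i|_\infty\le2$ and $|\theta_i|\le1$, such that:*

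*(a) if the formula is satisfiable, there is a closed cube $B\subset\{|x|_1\le1\}$ with $S\le-\gamma Z$ on $B$ and $\max_BF\ge\max_{\partial B}F+\gamma$;*

*(b) if it is unsatisfiable, $S\ge0$ on $\mathbb R^n$.*

*Proof.* For $\zeta\in\mathbb R^n$ and a literal $l$ of variable $j$, let $\zeta_l=\zeta_j$ if $l$ is positive and $\zeta_l=-\zeta_j$ otherwise. Set

$$\Pi(\zeta)=\sum_{\text{clauses}}\ \prod_{l\text{ in the clause}}(1-\zeta_l)^2-1 .$$

Let $a=n^{-8}$ and substitute $\zeta_j=(e^{x_j}-1)/a$. Expanding clause by clause gives

$$a^6\Pi(\zeta)=729\sum_i\theta_ie^{\langle x,p_i\rangle},$$

with at most $27n+1$ terms, $p_i\in\{0,1,2\}^n$ and $|\theta_i|\le1$. These pairs begin the list.

Next take a list of $O(n^4)$ vectors $\xi\in\{\pm1\}^n$ whose coordinates are uniform and 4-wise independent. One bit of the values of all polynomials of degree at most three over a field of characteristic two provides such a list (cf. [2]). Put $\lambda=1+a^2/6$. Append complete copies of the pairs $(\lambda\xi,0)$ until the total length $m_0$ lies in $[n^{37},2n^{37}]$. Then $S=a^6\Pi(\zeta)/(729m_0)$.

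If the formula is unsatisfiable, then for every $\zeta$ the assignment given by its signs, with ties broken arbitrarily, violates a clause. That clause contributes at least $1$, so $\Pi\ge0$. This proves (b).

Let $\xi^*\in\{\pm1\}^n$ be a satisfying assignment, and let $B=\{|x-a\xi^*|_\infty\le a/n\}$. On $B$ we have $|\zeta-\xi^*|_\infty\le2/n$. Hence $\Pi\le 81n(2/n)^2-1\le-1/2$. Since $Z\le2$ on $B$, it follows that $S\le-\gamma Z$.

By 4-wise independence, on $B$,

$$Z(x)=\prod_j\cosh(\lambda x_j)+O\big((na)^5+n/m_0\big).$$

Using $\log\cosh t=t^2/2-t^4/12+O(t^6)$, we obtain

$$F(x)=\frac{na^4}{12}-\frac1{12}\sum_j(x_j^2-a^2)^2+O(n^{-35}).$$

The sum vanishes at the center of $B$ and is at least $a^4/n^2=n^{-34}$ on $\partial B$. This proves (a). ∎

### 4.2. Algorithm Description

Set

$$R=\gamma^{-2},\qquad \ell=R^3,\qquad L=2R^{20}+1,\qquad J=L^4M .$$

Repeat the list of Proposition 4.1 until its length $m$ lies in $[R^3,2R^3]$. Put $r_i=\sqrt{R^2-|p_i|^2}$. For $u\in[1,2]$ define

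$$\psi(u)=1-u^{-\ell},\qquad s(u)=\frac{u^{-2n}}{1+R^{-4}\psi(u)},\qquad \rho_i(u)=r_i-\frac{\theta_i\psi(u)}{r_i}.$$

For $i\le m$ and $\sigma=\pm1$, the *curve* $(i,\sigma)$ is

$$Y_{i,\sigma}(u)=s(u)\,\big(p_i,\ \sigma\rho_i(u)e_i,\ L\big)\in\mathbb R^n\times\mathbb R^m\times\mathbb R .$$

We write $X=(x,y,z)$ accordingly. The orthogonal projection onto the middle block is denoted by $P$.

> **Algorithm 1** Construction of the data set
>
> 1. Compute the list $(p_i,\theta_i)_{i\le m}$.
> 2. For each curve, output $Y_{i,\sigma}(u_j)$ at $u_j=1+j/J$, $0\le j\le J$. These are the $N_0=2m(J+1)$ *curve samples*.
> 3. Output $nN_0$ copies of the origin, called the *root*.

Here $d=n+m+1\le3R^3$ and $L\le D\le3L$, so the size bounds of Theorem 3.1 hold.

**Remark** The only irrational quantities are the $r_i$, and they can be removed exactly. Write $r_i^2=A_1A_2/A_2^2$ with integers $A_1,A_2$. Every power of two is a sum of at most two squares. The binary expansion of $A_1A_2$ therefore gives a rational vector $v_i$ with $O(\log n)$ entries and $|v_i|=r_i$. Replace $r_ie_i$ by $v_i$, in its own block of coordinates. Since $\rho_i/r_i$ is rational at each $u_j$, the data become rational, with polynomial bit length. The replacement is an isometric embedding and preserves the modes. We analyze the coordinates above.

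We record some elementary estimates. Both $r_i$ and $\rho_i$ equal $R(1+o(1))$, and

$$h_i:=|p_i|^2+\rho_i^2=R^2-\theta_i\psi\,\big(2-\theta_i\psi/r_i^2\big). \tag{3}$$

The function $s$ decreases from $1$ to $s(2)\le4^{-n}$. Define

$$\omega=-\frac{s'}s=\frac{2n}u+\frac{R^{-4}\psi'}{1+R^{-4}\psi},\qquad g=\frac1\omega,\qquad \kappa_i=-\frac{g\rho_i'}{\rho_i}=\frac{g\theta_i\psi'}{r_i\rho_i}.$$

We have $0<\psi'\le\ell$ and $\psi''=-(\ell+1)\psi'/u$. Thus $n\le\omega\le3n$ and $n/2+\psi'/(4R)\le-\omega'=O(R^2)$. Consequently

$$g'\ge\frac1{18n}+\frac{\psi'}{36n^2R},\qquad |\kappa_i|\le\frac{2\psi'}{nR^2}\le R. \tag{4}$$

Also $|s'|\ge s$ and $\psi'\le2\ell s$. Differentiation gives

$$\psi''=O(R^6s),\qquad \kappa_i'=O(R^4s),\qquad (s\rho_i)'=O(R^2|s'|).$$

Therefore

$$\psi',\ \kappa_i\text{ and }s\rho_i\text{ are }O(R^6)\text{-Lipschitz as functions of }s. \tag{5}$$

### 4.3. Satisfiable Formulas

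**Proposition 4.2** *If the formula is satisfiable, $f_1$ has at least two modes.*

*Proof.* Let $x\in B$. The samples with parameter $u$ contribute to $f_1(x,y,z)$ the amount

$$2e^{-(|x|^2+|y|^2)/2}\,e^{-(z-Ls)^2/2}\sum_i\cosh(s\rho_iy_i)\,e^{s\langle x,p_i\rangle-s^2h_i/2}. \tag{6}$$

Since $|\langle x,p_i\rangle|\le2$ and $|h_i-R^2|\le3$, the $m$ exponentials in the sum agree up to constant factors. For $|y|\le1/R$, the cosh factors thus multiply the sum by $1+O(R^2|y|^2/m)=1+O(|y|^2/R)$. The factor $e^{-|y|^2/2}$, which also multiplies the root's contribution, outweighs this. Hence

$$f_1(x,y,z)<f_1(x,0,z)\qquad\text{for }x\in B,\ 0<|y|\le1/R. \tag{7}$$

Write $u=1+\tau/\ell$ and $z(\tau)=Ls(1+\tau/\ell)$, where $0\le\tau\le3/R$. In this range

$$\psi=\tau+O(R^{-2}),\qquad s=1+O(nR^{-4}),\qquad \omega=\omega(1)\big(1+O(R^{-2})\big).$$

By (3), $s^2h_i=R^2-2\theta_i\tau+O(nR^{-2})$. So at $y=0$ the quantity (6) equals

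$$2me^{-R^2/2}\,e^{-(z-z(\tau))^2/2}\exp\Big(F(x)+\tau\frac{S(x)}{Z(x)}+O(nR^{-2})\Big). \tag{8}$$

Moreover $|z'(\tau)|\ge R^{17}$. Consecutive sample heights in this range differ by $\delta(1+O(R^{-2}))$, where $\delta=L\omega(1)/J\le R^{-2}$.

Now fix $\tau\in[0,2/R]$ and evaluate $f_1$ at $(x,0,z(\tau))$. The root, and all samples whose parameter differs from $\tau$ by more than $R^{-2}$, are at distance at least $R^{15}$. Their total contribution is at most $Ne^{-R^{30}/2}$, which is negligible against $e^{-R^2/2}$. For the remaining samples we use (8). Their Gaussian factors form a Riemann sum of mesh $O(\delta)$, cut off at height $L$. With $\mathcal N$ the standard normal distribution function, we get

$$\log f_1(x,0,z(\tau))=c_0+\log\mathcal N\big(L-z(\tau)\big)+F(x)+\tau\frac{S(x)}{Z(x)}+O(nR^{-2}), \tag{9}$$

where $c_0$ does not depend on $x$ or $\tau$.

Maximize $f_1$ over the compact set $B\times\{|y|\le1/R\}\times[z(2/R),L]$. By (7), a maximizer has $y=0$. We use (9) and $-1\le S/Z\le-\gamma$ to exclude the rest of the boundary.

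- If $\tau=0$, moving to $\tau=1/R$ gains $\log2-o(1)$.
- If $\tau=2/R$, moving to $\tau=1/R$ gains at least $\gamma/R-O(nR^{-2})$. This is positive because $\gamma=R^{-1/2}$.
- If $x\in\partial B$, moving $x$ to a maximizer of $F$ on $B$ gains at least $\gamma-4/R-O(nR^{-2})>0$.

So the maximizer is interior and is a mode. It has $z\ge L/2$, so its value is at most $N_0+1<f_1(0)$. A global maximizer is a second mode. ∎

### 4.4. Unsatisfiable Formulas

Assume that the formula is unsatisfiable. Fix $\eta\ge1/M$ and a mode $X=(x,y,z)$ of $f_\eta$. Put $K_0=K(X,0)$, and let $q$ be the total probability of the curve samples at $X$. We will show that $q$ is small.

Along a curve, $gY'=-Y-\kappa_iPY$. Therefore $K=K(X,Y(u))$ satisfies

$$(gK)'=\big[g'+\beta\langle Y-X,Y\rangle+\beta\kappa_i\langle Y-X,PY\rangle\big]K .$$

Regard $s,\psi',g'$ and $\kappa=\kappa_i$ as functions of the random sample, all equal to $0$ at the root. Sum the last identity over the curve samples and use $\mathbb EY=X$. This gives the *flux*

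$$T:=\frac1{f_\eta(X)}\sum_{\text{curve samples}}(gK)'=\mathbb Eg'+\beta\,\mathbb E|Y-X|^2+\beta\,\mathbb E\big[\kappa\langle Y-X,PY\rangle\big]. \tag{10}$$

We bound $T$ from above using its definition, and from below using the right side. The upper bound needs a quadrature estimate of high order, because $\eta$ may exceed the sample spacing by only a factor polynomial in $n$.

**Proposition 4.3** $T\le11/n^2$.

*Proof.* Extend $K(X,\cdot)$ holomorphically by reading $|X-V|^2$ as $\sum_k(X_k-V_k)^2$. Suppose $Y$ is real, $V$ is complex and $|V-Y|\le\eta/L$. With $A=|X-Y|/\eta$,

$$|K(X,V)|\le\exp\Big(-\frac{A^2}2+\frac AL+\frac1{2L^2}\Big)\le5K(X,Y)+e^{-L}. \tag{11}$$

The second inequality follows by treating $A\le L$ and $A>L$ separately.

Fix a curve and $u\in[1,2]$. On the complex disc $|w-u|\le L/J=1/(L^3M)$ we have $|w^{-\ell}|\le2$. The defining formulas then give $Y'(w)=O(nL)$ and $\omega'(w)=O(R^2)$ on the disc. It follows that $|Y(w)-Y(u)|\le1/(LM)\le\eta/L$. It also follows that $g$ is holomorphic there, with $|g(w)|\le2g(u)$.

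Let $H(t)=(gK)(1+t/J)$, so that $0<H\le1$ on $[0,J]$. By (11) and Cauchy's estimate on discs of radius $L$,

$$|H^{(k)}(t)|\le k!\,L^{-k}\big(10H(t)+e^{-L}\big)\qquad(0\le t\le J).$$

Apply the Euler–Maclaurin formula of even order $L-1$ to $H'$. All its coefficients, including that of the remainder, have modulus at most one. So

$$\sum_{j=0}^JH'(j)\le H(J)-H(0)+\sum_{k=1}^{L-1}\Big(|H^{(k)}(0)|+|H^{(k)}(J)|\Big)+\int_0^J|H^{(L)}| .$$

We have $\sum_{k=1}^{L-1}k!L^{-k}\le3/L$ and $L!L^{-L}\le2^{-L}$. The net coefficient of $H(0)$ is thus negative, and the right side is at most $2H(J)+12J2^{-L}$.

Next, $|Y(2)|\le2L4^{-n}\le\eta/L$, because $\eta\ge2^{-n}$. By (11) with $Y=0$, we get $H(J)\le(5K_0+e^{-L})/n$. Multiplying by $J$ and summing over the $2m$ curves gives

$$\sum_{\text{curve samples}}(gK)'\le\frac{20mJK_0}n+O(mJ^22^{-L}).$$

Divide the first term by $f_\eta(X)\ge nN_0K_0\ge2nmJK_0$, and the second by $f_\eta(X)\ge e^{-d/2}$. Since $d\le3R^3$ and $J\le L^42^n$, we obtain $T\le10/n^2+o(n^{-2})$. ∎

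For the lower bound we first show that a mode either lies exactly between the curves or gives constant probability to one of them.

**Proposition 4.4** *Either $y=0$, or some curve has probability at least $1/6$.*

*Proof.* Suppose $y_i\ne0$. Let $W_i$ be the $i$-th coordinate of $PY$, which is nonzero exactly on the two curves $(i,\pm1)$. The data set is invariant under changing the sign of this coordinate. Hence

$$\mathbb E\big[W_i\,\big|\,|W_i|\big]=|W_i|\tanh(\beta|W_i|y_i).$$

Put $V=\beta|y_iW_i|$ and $\nu=\beta y_i^2>0$. The conditions $\mathbb EW_i=y_i$ and $\operatorname{Var}W_i\le\eta^2$ from (2) become

$$\mathbb E[V\tanh V]=\nu,\qquad \mathbb EV^2\le\nu+\nu^2 .$$

For $v\ge0$ we have $v-\tanh v\ge\frac13v\tanh^2v$. Indeed, with $t=\tanh v$ this says $\operatorname{artanh}t\ge t/(1-t^2/3)$, which holds term by term in the power series. By this inequality and Cauchy–Schwarz,

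$$\tfrac13\mathbb E[V^2\tanh^2V]\le\mathbb E[V^2-V\tanh V]\le\nu^2\le\Pr(W_i\ne0)\,\mathbb E[V^2\tanh^2V].$$

So the two curves $(i,\pm1)$ together have probability at least $1/3$. ∎

**Proposition 4.5** $T\ge q/(18n)-O(1/R)$.

*Proof.* By (4), $\mathbb Eg'\ge q/(18n)+\mathbb E\psi'/(36n^2R)$. It remains to control the last term of (10).

*Case 1: $y=0$.* On the curve $(i,\sigma)$,

$$\kappa\langle Y-X,PY\rangle=\kappa_is^2\rho_i^2=s^2g\psi'\theta_i-s^2g\psi'\theta_i^2\psi/r_i^2 .$$

Since $g\psi'/r_i^2\le R\le\rho_i^2$, the subtracted term is at most $|PY|^2\le|Y-X|^2$. It is therefore absorbed by the middle term of (10).

For the first term, fix $u$. Then

$$K=c(u)\exp\big(\beta s\langle x,p_i\rangle+\beta s^2(R^2-h_i)/2\big),$$

where $c(u)>0$ does not depend on the curve. By (3), $\theta_i(R^2-h_i)\ge0$, so $\theta_ie^{\beta s^2(R^2-h_i)/2}\ge\theta_i$. Hence

$$\sum_{i,\sigma}\theta_iK\ge2m\,c(u)\,S(\beta sx)\ge0$$

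by Proposition 4.1(b). Thus $T\ge\mathbb Eg'$.

*Case 2: $\eta>\sqrt L$.* Since $|\kappa|\le R$ and $|PY|\le2R$, (2) bounds the last term of (10) in modulus by $2R^2\sqrt d/\eta=O(1/R)$.

*Case 3: $y\ne0$ and $\eta\le\sqrt L$.* The last coordinate of $Y$ is $Ls$, so $\operatorname{Var}s\le\eta^2/L^2$. Choose $\bar u\in[1,2]$ with $\bar s:=s(\bar u)=\max(\mathbb Es,s(2))$. As $s(2)\le\eta/L$,

$$\|s-\bar s\|_2\le2\eta/L. \tag{12}$$

We now freeze the parameter at $\bar u$. By (5), $|\psi'-\psi'(\bar u)|=O(R^6|s-\bar s|)$ on the curves. This also holds at the root, since $\psi'(\bar u)\le2\ell\bar s$. So (12) gives

$$\mathbb E\psi'\ge\psi'(\bar u)-O(1/R). \tag{13}$$

Replacing $\kappa_i(u)$ by $\kappa_i(\bar u)$ changes the last term of (10) by at most

$$\beta\cdot O(R^6)\cdot2R\cdot\|s-\bar s\|_2\,\|Y-X\|_2=O(R^7\sqrt d/L)=O(1/R).$$

Using $\mathbb EW_i=y_i$, we conclude that

$$\beta\,\mathbb E\big[\kappa\langle Y-X,PY\rangle\big]=\beta\sum_i\kappa_i(\bar u)\operatorname{Var}W_i+O(1/R). \tag{14}$$

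We claim that $\sum_i\operatorname{Var}W_i\le256\eta^2$. Let $\tilde Y$ equal $PY_{i,\sigma}(\bar u)$ on the curve $(i,\sigma)$, and $0$ at the root. By (5) and (12), $\|PY-\tilde Y\|_2\le\eta$.

Proposition 4.4 supplies a curve of probability $Q\ge1/6$. Let $b$ be the value of $\tilde Y$ on it. The variable $\langle\tilde Y,b/|b|\rangle$ equals $|b|$ on this curve and is at most $0$ elsewhere. By (2), its standard deviation is at most $2\eta$. Hence $Q(1-Q)|b|^2\le4\eta^2$. Since $|\tilde Y|\le2|b|$ always,

$$\mathbb E|\tilde Y-b|^2\le9(1-Q)|b|^2\le216\eta^2 .$$

Thus $\sum_i\operatorname{Var}W_i\le\mathbb E|PY-b|^2\le(16\eta)^2$, as claimed.

Combining the claim with (4), (13) and (14) gives

$$T\ge\frac q{18n}+\psi'(\bar u)\Big(\frac1{36n^2R}-\frac{512}{nR^2}\Big)-O(1/R).$$

The bracket is positive. ∎

**Proposition 4.6** *If the formula is unsatisfiable, $f_\eta$ is uni-modal for every $\eta\ge1/M$.*

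*Proof.* By Propositions 4.3 and 4.5, every mode $X$ has $q=O(1/n)$, so $q\le1/4$. The kernel values of the curve samples therefore sum to at most $nN_0K_0/3$. Stationarity gives

$$nN_0K_0|X|\le\sum_{\text{curve samples}}K(X,Y)\,|Y-X|. \tag{15}$$

Suppose $|X|\ge\eta$. The terms with $|Y-X|\le|X|$ total at most $nN_0K_0|X|/3$. Each other term is at most $K_0|X|$, because $te^{-\beta t^2/2}$ decreases for $t\ge\eta$. Then (15) gives $n\le n/3+1$, which is false.

So $|X|<\eta$ and $K_0\ge e^{-1/2}$. Every term on the right of (15) is at most $\eta e^{-1/2}$, whence $|X|\le\eta/n$.

On the ball $|X|\le\eta/2$, each root term has Hessian $\preceq-\frac\beta2\mathbf I$, and each curve term has Hessian $\preceq\beta\mathbf I$. So $f_\eta$ is strictly concave on a ball that contains all its modes, and it has at most one. Its global maximum supplies one. ∎

Propositions 4.2 and 4.6 prove Theorem 3.1.

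## 5. Applications to Bandwidth Selection

The statements in this section concern the Gaussian kernel and rational data of unrestricted dimension. An algorithm *approximates $\eta_{crit}$ within a factor $A$* if its output always lies in $[\eta_{crit},A\eta_{crit}]$. By Proposition 3.1, the diameter rule of [16] achieves $A=\sqrt{2\pi}N$.

### 5.1. The Approximation Threshold

**Theorem 5.1** *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish data sets with $\eta_{crit}\ge D/N^\varepsilon$ from those with $\eta_{crit}\le D/N^{1-\varepsilon}$, even when $d\le N^\varepsilon$. Hence, unless P = NP, no polynomial-time algorithm approximates $\eta_{crit}$ within $N^{1-\varepsilon}$.*

*Proof.* Apply Theorem 3.1 with $M=n^{\lceil C/\varepsilon\rceil}$ and $n$ large. Then $N^\varepsilon\ge n^C\ge\max(d,D)$. A satisfiable formula gives $\eta_{crit}\ge1\ge D/N^\varepsilon$. An unsatisfiable one gives $\eta_{crit}\le1/M\le n^C/N\le D/N^{1-\varepsilon}$. The second assertion follows from the first with $\varepsilon/3$ in place of $\varepsilon$. ∎

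The exponential time hypothesis (ETH), together with the sparsification lemma, implies that satisfiability of formulas of size $n$ cannot be decided in time $2^{o(n)}$ [8].

**Theorem 5.2** *There is an absolute constant $c$ such that, under ETH, no polynomial-time algorithm approximates $\eta_{crit}$ within $N/(\log_2N)^c$ for all large $N$, even when $d\le(\log_2N)^c$.*

*Proof.* Take $M=2^{\lceil\sqrt n\rceil}$ and $c=2C+1$. Then $(\log_2N)^c>n^C\ge d$, so $N/(\log_2N)^c<M$. The algorithm would output at least $1$ for satisfiable formulas and less than $1$ for unsatisfiable ones. This would decide satisfiability in time $2^{O(\sqrt n)}$. ∎

### 5.2. Initializing Annealed Mean Shift

Call a starting rule *safe* if it returns $\eta_0\ge\eta_{crit}$ on every data set. With a fixed shrinking factor $\alpha\in(0,1)$, annealing from $\eta_0$ takes $\log(\eta_0/\eta_{crit})/\log(1/\alpha)$ stages, up to rounding, to reach $\eta_{crit}$.

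For the diameter rule this is at most $(\log N+O(1))/\log(1/\alpha)$. By Theorem 5.1, unless P = NP, every safe polynomial-time rule takes at least $(1-\varepsilon)\log N/\log(1/\alpha)$ stages on infinitely many inputs. The diameter rule therefore has the optimal worst-case number of such stages, including the leading constant.

## 6. Conclusion

For equally weighted Gaussian kernel density estimates in unrestricted dimension, the diameter approximates the critical bandwidth within $O(N)$. The exponent of $N$ cannot be lowered in polynomial time unless P = NP, and under ETH at most a polylogarithmic factor can be saved.

These are asymptotic worst-case results, and we have not tried to reduce the large constant $C$. The hidden mode has height exponentially small in $n$ relative to the global mode. The theorems therefore do not cover a version of $\eta_{crit}$ that ignores low modes. Nor do they cover fixed dimension or the heavy-tailed profiles considered in [16].
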